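\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsfonts}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\br}{\boldsymbol{\rho}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}

\title{A Criterion and a Universal Law for Few-shot Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many examples does a trained classifier need in order to acquire a new class without forgetting what it already knows? The geometric theory of few-shot learning gives conditions under which particular rules succeed. We determine what the best possible rule can do.

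For an arbitrary distribution of old data and an arbitrary family of possible new classes, we prove that learning from about $k$ examples is possible precisely when $k$ random old data points are exponentially unlikely to fit into one class of the family. We then evaluate this criterion for every log-concave distribution in $\Real^n$. Suppose only that the new class lies in an unknown half-space holding a fraction $p$ of the old data, where $1\ll\ln(1/p)\ll n$. Then $(1+o(1))\,n/(2\ln(1/p))$ corrections are necessary and sufficient for learning it with vanishing forgetting. The constant is the same for all log-concave distributions. The same number governs learning from independent samples, and for the ball and the Gaussian distribution we find the exact learning curve.
\end{abstract}

\section*{Notation}

\begin{itemize}
\item Bold symbols are vectors, $(\x,\y)$ is the inner product, and $\|\x\|$ is the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_{HS}$ are the operator and Hilbert--Schmidt norms.
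\item $\bar\x_k=(\x_1+\dots+\x_k)/k$, and $P^k$ is the law of $k$ independent draws from $P$.
\item A distribution is {\it log-concave} if it has a density $e^{-U}$ with $U:\Real^n\to\Real\cup\{+\infty\}$ convex. It is {\it isotropic} if it has mean $0$ and covariance $I$.
\item $\z$ is a standard Gaussian vector in $\Real^n$.
\item $h(\y)$ is the differential entropy. For isotropic $\y$, $D(\y)=\frac n2\ln(2\pi e)-h(\y)$ is its relative entropy with respect to $\z$.
\item $c,C,C_1,\dots$ are positive universal constants, and $C_\eta$ depends on $\eta$ only. The values of $c,C,C_\eta$ may change from line to line.
\end{itemize}

\section{Introduction}

A network with hundreds of latent features can often be taught a new class from a handful of examples \cite{vinyals,snell}. Distribution-free learning theory \cite{vapnik} asks for a sample proportional to the dimension, even if only a linear output is trained. The fact that large models can also memorise random labels \cite{zhang} makes the relation between memorisation and generalisation a central part of the puzzle.

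Tyukin, Gorban, Alkhudaydi and Zhou \cite{source} formalised two tasks: to memorise a few examples, and to learn a class from a few examples, in both cases without disturbing the existing classifier. Using stochastic separation theorems \cite{GT,GGT}, they showed that a linear rule succeeds when the data are supported on suitable balls and have bounded densities. They proposed that a ``compact'' representation of a class is the reason why few examples suffice, and that exponentially many may be needed without it.

Later work treats clustered data \cite{clusters}, nonlinear feature maps \cite{sutton1}, relative intrinsic dimension \cite{sutton2}, and the geometry of concept manifolds \cite{sorscher}. These analyses concern specified classifiers. Results on learning from positive examples, such as \cite{denis,LMZ}, cover general families of classes, but their bounds grow with the Vapnik--Chervonenkis (VC) dimension or a similar parameter. Neither line of work identifies the least number of examples that {\it any} rule needs to learn a rare class.

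We answer this question in two steps. The first is a {\it criterion} that holds for all data distributions and all families of classes. Let $\pi_k$ be the probability that $k$ random old data points fit into one admissible class. If $\pi_k\le\delta^k$, then fewer than $k$ corrections suffice to learn any admissible class while altering at most a fraction $\delta$ of the old decisions. If $\pi_k\geq(2\delta^\gamma)^k$ for some $\gamma<1$, then $(1-\gamma)k$ corrections are necessary. The two tasks of \cite{source} are therefore complementary: generalisation becomes possible when memorisation of random data becomes impossible.

The second step is a {\it universal law}. Let the old data have any log-concave distribution in $\Real^n$, and let the new class have any distribution in an unknown half-space of old mass at most $p$. Then the critical number of examples is
\begin{equation}\label{eq:kstar}
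k_*=\frac{n}{2\ln(1/p)},
\end{equation}
including the constant. For Gaussian data, (\ref{eq:kstar}) is the large-margin limit of Gardner's storage capacity \cite{gardner,ST}, and the same constant appears in Donoho and Tanner's face counts \cite{DT}. Here it is the optimal cost of learning, and it requires no symmetry, independence of features, or Euclidean margin. The proof uses the recent solution of the Kannan--Lov\'asz--Simonovits (KLS) conjecture \cite{BKL}, which builds on \cite{SZ}.

Section \ref{sec:problem} states the problems and assumptions. Section \ref{sec:results} contains the theorems, their proofs and a discussion. Section \ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:problem}

\subsection{General setting}

A deployed system has seen a great deal of old data and very little of the new class. We idealise this by taking the distribution of the old data to be known. The distribution of the new class is unknown, except that it is concentrated on a set from a given family. An update is judged by how much of the new class it misses and by how many old decisions it changes.

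\subsection{Background}

As in \cite{source}, the existing classifier maps its input to a latent vector $\x\in\Real^n$ and then returns a label $g(\x)$. Let $P$ and $Q$ be the latent distributions of the old data and of the new class. An update is a Borel set $S\subset\Real^n$, and the updated classifier is
\[
g^*(\x)=\begin{cases}\ell_{\mathrm{new}},&\x\in S,\\ g(\x),&\x\notin S.\end{cases}
\]
We call $P(S)$ the {\it forgetting} and $1-Q(S)$ the {\it miss rate}.

Let $\delta\in(0,1)$. A {\it $\delta$-learner} is a measurable rule that assigns to every finite list of examples a set $S$ with $P(S)\le\delta$. Prior knowledge is a nonempty family $\mathcal H$ of Borel sets, the {\it admissible classes}. Put
\[
R_k=\{(\x_1,\dots,\x_k):\ \text{some } H\in\mathcal H\text{ contains all of }\x_1,\dots,\x_k\}.
\]
We suppose that $R_k$ is Borel, as it is in all our examples.

\subsection{Few-shot learning problems}

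\subsubsection{Memorising a finite number of examples}

The first problem asks whether an admissible class can absorb examples that have nothing in common.

\begin{problem}[Memorising random examples]\label{p:mem}
Estimate $\pi_k=P^k(R_k)$.
\end{problem}

\subsubsection{Learning from a finite number of examples}

The second problem is the minimax form of Problem 2 in \cite{source}. The quality parameters used there are $p_e=1-\delta$ and $p_n=1-\varepsilon_m(\delta)$.

\begin{problem}[Learning from few examples]\label{p:iid}
For $\x_1,\dots,\x_m$ drawn independently from $Q$, determine
\[
\varepsilon_m(\delta)=\inf_S\,\sup_Q\ \E\big[1-Q(S(\x_1,\dots,\x_m))\big].
\]
The infimum is over all $\delta$-learners, possibly randomised. The supremum is over all $Q$ with $Q(H)=1$ for some $H\in\mathcal H$.
\end{problem}

In operation, a user often supplies an example only when the system has failed to recognise it. This gives a one-sided version of Littlestone's mistake-bound model \cite{littlestone}, in which independence is not assumed.

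\begin{problem}[Learning from few corrections]\label{p:online}
Let $\x_1,\x_2,\dots$ be any sequence in an unknown $H\in\mathcal H$. A {\it correction} occurs at time $i$ if $\x_i\notin S(\x_1,\dots,\x_{i-1})$. Determine the least number $M(\delta)$ such that some $\delta$-learner needs at most $M(\delta)$ corrections on every such sequence.
\end{problem}

\subsection{Assumptions}

Theorem \ref{thm:duality} needs no further assumptions. The later theorems use the following two.

\begin{assume}\label{a:P}
The distribution $P$ is log-concave.
\end{assume}

\begin{assume}\label{a:H}
The family $\mathcal H$ consists of all closed half-spaces $H$ with $P(H)\le p$. We write $t=\ln(1/p)$, so that $k_*=n/(2t)$.
\end{assume}

Assumption \ref{a:P} covers Gaussian distributions and uniform distributions on all convex bodies. Assumption \ref{a:H} says only that some linear update captures the new class with forgetting at most $p$. The class may be unbounded, multimodal or discrete. Under these assumptions all three problems are affine invariant, so we may take $P$ to be isotropic.

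\section{Main Results}\label{sec:results}

\subsection{Memorisation versus learning}

We first reduce Problems \ref{p:iid} and \ref{p:online} to Problem \ref{p:mem}.

\begin{thm}[Criterion for few-shot learning]\label{thm:duality}
Let $P$ and $\mathcal H$ be arbitrary, $k\ge1$, and $\delta,\gamma\in(0,1)$.

(a) If $\pi_k\le\delta^k$, then $M(\delta)\le k-1$, and $\varepsilon_m(\delta)\le(k-1)/(m+1)$ for all $m$.

(b) If $\pi_k\ge(2\delta^\gamma)^k$, then $M(\delta)\ge(1-\gamma)k$, and for all $m$ and $\lambda\in(0,1]$
\begin{equation}\label{eq:lower}
\varepsilon_m(\delta)\ge\lambda\Big[\Big(1-\frac\lambda k\Big)^m-\gamma-\frac1k\Big].
\end{equation}
\end{thm}

{\it Proof of Theorem \ref{thm:duality}}. (a) For a list $\mathcal A$ of $j\le k$ points, let $V(\mathcal A)$ be the probability that $\mathcal A$, followed by $k-j$ independent draws from $P$, belongs to $R_k$. The learner stores a list $\mathcal A$ of length $j\le k-1$, initially empty, and uses the set
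\begin{equation}\label{eq:rule}
S=\{\x:\ V(\mathcal A,\x)\ge\delta^{k-j-1}\}.
\end{equation}
If a correction occurs and $j<k-1$, it appends the missed point to $\mathcal A$.

The inequality $V(\mathcal A)\le\delta^{k-j}$ holds initially by hypothesis, and by (\ref{eq:rule}) it is preserved when a missed point is appended. Since $\int V(\mathcal A,\x)\,dP(\x)=V(\mathcal A)$, Markov's inequality gives $P(S)\le\delta$ at all times. Suppose that the examples lie in $H\in\mathcal H$ and that $j$ reaches $k-1$. Then $V(\mathcal A,\x)=1$ for every $\x\in H$. Hence $H\subset S$ and no further correction occurs.

Given $m$ independent examples, run this learner on the first $i$ of them, with $i$ uniform in $\{0,\dots,m\}$. The expected miss rate equals the expected number of corrections on $m+1$ independent examples, divided by $m+1$. This proves (a).

(b) Let $\x_1,\dots,\x_k$ be independent draws from $P$. If a random variable $B$ satisfies $\E\delta^{-B}\le2^k$, then Jensen's inequality gives
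\begin{equation}\label{eq:jensen}
\delta^{-\E[B\mid R_k]}\le 2^k/\pi_k\le\delta^{-\gamma k},\qquad\text{so}\qquad \E[B\mid R_k]\le\gamma k.
\end{equation}
Present the points in order to a $\delta$-learner, and let $B$ count those it accepts. Given the past, each point is accepted with probability at most $\delta$, so $\E\delta^{-B}\le2^k$. By (\ref{eq:jensen}), some tuple in $R_k$ causes at least $(1-\gamma)k$ corrections.

For (\ref{eq:lower}), let $Q$ put mass $\lambda/k$ on each $\x_i$ and an additional mass $1-\lambda$ on $\x_1$. On the event $R_k$ this $Q$ is allowed in Problem \ref{p:iid}. Generate the sample by drawing $m$ indices independently of the points. Let $\mathcal I$ be the set of indices in $\{2,\dots,k\}$ that are not drawn. It is independent of $R_k$, and $\E|\mathcal I|\ge k(1-\lambda/k)^m-1$.

Now let $B$ count the indices $i\in\mathcal I$ with $\x_i\in S$. Given the drawn indices, the sample and the learner's randomness, these points are independent with law $P$. So (\ref{eq:jensen}) applies again. Since $1-Q(S)\ge(\lambda/k)(|\mathcal I|-B)$, taking expectations conditional on $R_k$ gives (\ref{eq:lower}). $\square$

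\begin{rem}
Define the memorisation capacity $K(\delta)=\inf\{k\ge1:\pi_k\le\delta^k\}-1$, and let $K'=K(2\delta^\gamma)$. Theorem \ref{thm:duality} gives
\[
(1-\gamma)K'\le M(\delta)\le K(\delta),\qquad
\frac{(1-\gamma)^2K'}{16\,m}\le\varepsilon_m(\delta)\le\frac{K(\delta)}{m+1}.
\]
The lower bound on $\varepsilon_m$ holds for $m\ge K'\ge2/(1-\gamma)$, by the choice $\lambda=(1-\gamma)K'/(4m)$. Thus $K$ characterises few-shot learning in the way that the VC dimension characterises distribution-free learning. The losses are constant factors and an arbitrarily small change in the exponent of $\delta$.
\end{rem}

\begin{rem}
The idea that generalisation starts at the separating capacity goes back to Cover \cite{cover}. The potential $V$ comes from the method of conditional expectations \cite{ES}. A related potential, the probability that random points are shattered, is used in \cite{GHMS} for prediction with abstention. The passage from corrections to samples is the standard online-to-batch conversion.
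\end{rem}

\subsection{Memorising a finite number of random examples}

We now solve Problem \ref{p:mem} under Assumptions \ref{a:P} and \ref{a:H}. The result, Theorem \ref{thm:mem}, rests on four lemmas. They use the following known facts about an isotropic log-concave vector $\y\in\Real^n$ and its independent copies $\y_i$. Recall that linear combinations $\sum a_i\y_i$ with $\sum a_i^2=1$ are again isotropic and log-concave.

\begin{itemize}
\item[F1.] {\it KLS inequality} \cite[Theorem 1.1]{BKL}. For locally Lipschitz square-integrable $u$, $\Var u(\y)\le C\,\E\|\nabla u(\y)\|^2$. We also use three consequences that were proved earlier (see \cite{KL} and \cite[Section 1]{BKL}): $\Var\|\y\|^2\le Cn$; $\|\E[(\bv,\y)\y\y^T]\|_{HS}\le C\|\bv\|$ for all $\bv$; and the density of $\y$ is at most $C^n$.
\item[F2.] {\it Entropy jump} (\cite[Theorem 1]{BN} combined with F1). $D((\y_1+\y_2)/\sqrt2)\le(1-c)D(\y)$.
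\item[F3.] {\it Transport} \cite{talagrand}. There is a map $T$ such that $T(\z)$ has the law of $\y$ and $\E\|T(\z)-\z\|^2\le2D(\y)$.
\item[F4.] {\it Powers of the density} \cite[Theorem 2.9]{FMW}. For any log-concave density $w$ with entropy $h$, the function $q^n\int w^q$ is log-concave in $q>0$. Its tangent bound at $q=1$ is $\ln\int w^q\le(q-1)(n-h)-n\ln q$.
\item[F5.] {\it Sharp Young inequality} \cite{BL}. Let $\y$ have density $w$, let $b\ge2$, and put $q=b/(b-1)$. The density of $(\y_1+\dots+\y_b)/\sqrt b$ is at most $\big(q^{n/2}\int w^q\big)^{b-1}$.
\item[F6.] {\it Operator norm} \cite{ALPT}. For $k\le n$, the matrix with columns $\y_1,\dots,\y_k$ has norm at most $C_1\sqrt n$ with probability at least $1-e^{-c\sqrt n}$. We take $C_1\ge1$.
\end{itemize}

The first lemma is a local limit theorem whose error per coordinate does not depend on the dimension.

\begin{lem}\label{lem:local}
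There is a universal sequence $\omega_k=Ck^{-c}$ with the following property. If $\y_i$ are i.i.d., isotropic and log-concave, and $w_k$ is the log-concave density of $\bw_k=(\y_1+\dots+\y_k)/\sqrt k$, then
\[
D(\bw_k)\le n\omega_k,\qquad \Big|\ln w_k(0)+\frac n2\ln2\pi\Big|\le n\omega_k.
\]
\end{lem}

{\it Proof of Lemma \ref{lem:local}}. Write $D_k=D(\bw_k)$. The density bound in F1 gives $D_1\le Cn$. By F2, $D_{2^i}\le Cn2^{-ai}$ for a universal $a\in(0,1/2]$. The Shannon--Stam inequality says that $kD_k$ is subadditive. Expanding $k$ in binary, we obtain $D_k\le Cnk^{-a}$.

Jensen's inequality and F1 give $-\frac n2\ln(2\pi e)\le-h(\bw_k)\le\ln w_k(0)\le Cn$. So we may assume that $k$ is large. Put $b=\lfloor k^{a/4}\rfloor\geq2$ and write $k=bl+r$ with $0\le r<b$. The numbers $1/b$, $b/\sqrt k$ and $b\sqrt{D_l/n}$ are all $O(k^{-c})$.

{\it Upper bound.} Apply F5 and F4 to $b$ copies of $\bw_l$, with $q=b/(b-1)$. Since $\ln q\ge1/b$,
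\[
\ln\sup w_{bl}\le n-h(\bw_l)-\frac n2(b-1)\ln q\le-\frac n2\ln2\pi+D_l+\frac n{2b}.
\]
Convolution does not increase the supremum of a density, so $w_k(0)\le(k/(bl))^{n/2}\sup w_{bl}$. This gives the upper bound.

{\it Lower bound.} We correlate the blocks so that their sum is small while their individual laws are unchanged. Consider the $b\times b$ matrix
\[
\Gamma=(1+1/b)I-(1/b)\mathbf 1\mathbf 1^T.
\]
It has unit diagonal, one eigenvalue $1/b$, and $b-1$ eigenvalues $1+1/b$. Let $(\z_1,\dots,\z_b)$ be centred Gaussian with covariance $\Gamma\otimes I$. Each $\z_i$ is standard, and $\E\|\sum\z_i\|^2=n$. The relative entropy of their joint law with respect to the independent one is
\begin{equation}\label{eq:cost}
-\frac n2\ln\det\Gamma\le\frac n2\Big(\ln b-1+\frac2b\Big).
\end{equation}
Let $T$ be the map in F3 for $\bw_l$. With $\y_1,\dots,\y_r$ independent of the $\z_i$, set
\[
\bu=\sqrt{l/k}\,\sum_{i=1}^bT(\z_i)+k^{-1/2}\sum_{i=1}^r\y_i.
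\]
Then $\E\bu=0$, and the triangle inequality in $L^2$ gives
\[
(\E\|\bu\|^2)^{1/2}\le b^{-1/2}\big(\sqrt n+b\sqrt{2D_l}\big)+\sqrt{bn/k}=\sqrt{n/b}\,\big(1+O(k^{-c})\big).
\]
Hence $h(\bu)\le\frac n2\ln(2\pi e/b)+O(nk^{-c})$.

If the $\z_i$ were independent, $\bu$ would have the law of $\bw_k$. By the data processing inequality, the relative entropy $D(\bu\|\bw_k)$ is therefore at most (\ref{eq:cost}). Since $\ln w_k$ is concave,
\[
\ln w_k(0)\ge\E\ln w_k(\bu)=-h(\bu)-D(\bu\|\bw_k)\ge-\frac n2\ln2\pi-O(nk^{-c}).\qquad\square
\]

For a log-concave $P$, define
\[
\Lambda(\bt)=\ln\int e^{(\bt,\x)}dP(\x),\qquad\Lambda^*(\x)=\sup_{\bt}\,[(\bt,\x)-\Lambda(\bt)].
\]
When $\Lambda(\bt)<\infty$, the tilted distribution $dP_{\bt}=e^{(\bt,\x)-\Lambda(\bt)}dP$ is log-concave, with mean $\nabla\Lambda(\bt)$ and covariance $\Sigma_{\bt}=\nabla^2\Lambda(\bt)$. Log-concave densities decay exponentially, so $\{\Lambda<\infty\}$ is open. Consequently $\nabla\Lambda$ maps this set onto the interior $\Omega$ of the support of $P$ \cite[Theorem 9.2]{OBN}.

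The next lemma uses the saddlepoint representation of a density \cite{daniels}. Tilts were brought into convex geometry for a related purpose in \cite{klartag}. We compare two sample sizes, which makes the unknown determinant cancel.

\begin{lem}\label{lem:ratio}
Let $P$ be log-concave, not necessarily isotropic, and let $f_k$ be the density of $\bar\x_k$ under $P^k$. For $1\le j\le k$ and $\x\in\Omega$,
\begin{equation}\label{eq:ratio}
\Big|\ln\frac{f_k(\x)}{f_j(\x)}+(k-j)\Lambda^*(\x)-\frac n2\ln\frac kj\Big|\le2n\omega_j.
\end{equation}
In particular, for every $s\ge0$,
\begin{equation}\label{eq:tail}
P^k\big(\Lambda^*(\bar\x_k)\ge s\big)\le(k/j)^{n/2}\exp\big(-(k-j)s+2n\omega_j\big).
\end{equation}
\end{lem}

{\it Proof of Lemma \ref{lem:ratio}}. Choose $\bt$ with $\nabla\Lambda(\bt)=\x$. Under $P_{\bt}^k$ the sample mean has density $f_k(\cdot)e^{k[(\bt,\cdot)-\Lambda(\bt)]}$, mean $\x$ and covariance $\Sigma_{\bt}/k$. Evaluating this density at $\x$ gives
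\[
f_k(\x)e^{k\Lambda^*(\x)}=k^{n/2}(\det\Sigma_{\bt})^{-1/2}w_k(0),
\]
where $w_k$ is the density in Lemma \ref{lem:local} for the isotropic image of $P_{\bt}$. Divide by the same identity for $j$ and apply Lemma \ref{lem:local}. This proves (\ref{eq:ratio}). Integrating over $\{\Lambda^*\ge s\}$ and using $\int f_j=1$ gives (\ref{eq:tail}). $\square$

Lemma \ref{lem:ratio} will show that too many points cannot be memorised. For the opposite direction we must bound $\Lambda^*$ from below on the whole convex hull of the sample. Lemma \ref{lem:uneven} handles combinations with uneven weights, and Lemma \ref{lem:prox} will handle the rest.

\begin{lem}\label{lem:uneven}
There is a universal $L\ge1$ such that the following holds. Let $P$ be isotropic and log-concave, let $k\le n/2$, and let $A$ have independent columns $\x_1,\dots,\x_k$ with law $P$. With probability at least $1-Ce^{-c\sqrt n}$, we have $\|A\|\le L\sqrt n$ and
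\[
\Lambda^*(A\ba)>\frac n{2k}\quad\text{for all }\ba\in\Real^k\text{ with }\|\ba\|\ge L/\sqrt k.
\]
\end{lem}

{\it Proof of Lemma \ref{lem:uneven}}. Let tildes refer to the convolution $\tilde P$ of $P$ with the standard Gaussian distribution. Then $\tilde\Lambda(\bt)=\Lambda(\bt)+\|\bt\|^2/2$, and so
\begin{equation}\label{eq:infconv}
\tilde\Lambda^*(\x+\bv)\le\Lambda^*(\x)+\|\bv\|^2/2.
\end{equation}
We first bound the volume of $\mathcal B=\{\tilde\Lambda^*\le n/k\}$. The tilt of $\tilde P$ with mean $\x$ has relative entropy $\tilde\Lambda^*(\x)$ with respect to $\tilde P$. Write $\E'$ for expectation under this tilt. For $\x\in\mathcal B$, Jensen's inequality, the variational formula for relative entropy, and F4 with $q=1/2$ give
\[
-\tfrac12\ln\tilde f_1(\x)\le\E'\big[-\tfrac12\ln\tilde f_1\big]\le\tilde\Lambda^*(\x)+\ln\int\tilde f_1^{1/2}\le Cn.
\]
By (\ref{eq:ratio}) with $j=1$, we have $\tilde f_k\ge(c\sqrt k)^n$ on $\mathcal B$. Thus $\mathcal B$ has volume at most $(C/\sqrt k)^n$.

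For a fixed $\ba$ of norm $L/\sqrt k$, F1 bounds the density of $A\ba$ by $(C\sqrt k/L)^n$. Hence $A\ba\in\mathcal B$ with probability at most $(C_2/L)^n$. The sphere $\|\ba\|=L/\sqrt k$ contains a $(C_1\sqrt k)^{-1}$-net of at most $(3C_1L)^k\le(3C_1L)^{n/2}$ points. For a sufficiently large $L\ge C_1$, with probability at least $1-e^{-n}$ no point of the net is mapped into $\mathcal B$.

Suppose that this holds and that $\|A\|\le C_1\sqrt n$, as in F6. The image of each point of the sphere is then within $\sqrt{n/k}$ of the image of a net point. By (\ref{eq:infconv}), $\Lambda^*(A\ba)>n/(2k)$ on the whole sphere. This extends outside the sphere because $\Lambda^*$ is convex and $\Lambda^*(0)=0$. $\square$

The function $\Lambda$ can be far from quadratic, and it can be infinite. Nevertheless, near a typical short Gaussian vector there is a point at which it obeys an almost Gaussian bound. We find this point with Moreau's proximal map \cite{moreau}.

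\begin{lem}\label{lem:prox}
Let $P$ be isotropic and log-concave. There is a $2$-Lipschitz function $\varphi:\Real^n\to[0,\infty)$ such that $\E\varphi(\sigma\z)\le C\sigma^2\sqrt n$ for all $\sigma>0$, and such that for every $\x$ some $\bt$ satisfies
\[
\|\bt-\x\|\le\varphi(\x),\qquad\Lambda(\bt)\le\tfrac12\|\x\|^2+2\|\x\|\varphi(\x).
\]
\end{lem}

{\it Proof of Lemma \ref{lem:prox}}. Let $\Psi(\y)=\min_{\bt}[\Lambda(\bt)+\|\y-\bt\|^2/2]$. The minimiser $\bt(\y)$ is unique and solves $\bt+\nabla\Lambda(\bt)=\y$. It is smooth in $\y$, with Jacobian $J=(I+\Sigma)^{-1}$, where $\Sigma=\Sigma_{\bt(\y)}$. Moreover, $\nabla\Psi(\y)=\y-\bt(\y)$, $\Psi(0)=0$, $\bt(0)=0$ and $J(0)=I/2$.

The derivative of $\Sigma_{\bt}$ in a direction $\bu$ is a third central moment of $P_{\bt}$. It equals
\[
\Sigma^{1/2}\,\E\big[(\Sigma^{1/2}\bu,\boldsymbol\xi)\,\boldsymbol\xi\boldsymbol\xi^T\big]\,\Sigma^{1/2},
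\]
where $\boldsymbol\xi$ is isotropic and log-concave. We have $\|\Sigma^{1/2}J\|\le1/2$ whatever the eigenvalues of $\Sigma$ are. The chain rule and F1 therefore give, at every $\y$ and in every direction $\bv$,
\begin{equation}\label{eq:third}
\|\partial_{\bv}J\|_{HS}\le C\|\Sigma^{1/2}J\|^3\|\bv\|\le C\|\bv\|.
\end{equation}

Put $\br(\y)=\bt(\y)-\y/2$. Its Jacobian $J-I/2$ has operator norm at most $1/2$. By (\ref{eq:third}), its Hilbert--Schmidt norm is at most $C\|\y\|$. The Gaussian Poincar\'e inequality gives
\[
\E\|\br(\sigma\z)-\E\br(\sigma\z)\|^2\le C\sigma^4n.
\]
Since $J$ is symmetric, the componentwise Laplacian is $\Delta\br=\nabla\operatorname{tr}J$. Its norm is at most $C\sqrt n$ by (\ref{eq:third}). By the heat equation,
\[
\|\E\br(\sigma\z)\|=\Big\|\frac12\int_0^{\sigma^2}\E(\Delta\br)(\sqrt s\,\z)\,ds\Big\|\le C\sigma^2\sqrt n.
\]
Thus $\E\|\br(\sigma\z)\|\le C\sigma^2\sqrt n$. The function
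\[
\varphi(\x)=\|\br(2\x)\|+\int_0^1\|\br(2s\x)\|\,ds
\]
is therefore $2$-Lipschitz and has the required mean.

Take $\bt=\bt(2\x)=\x+\br(2\x)$. Integrating $\nabla\Psi(\y)=\y/2-\br(\y)$ along a ray gives $\Psi(2\x)=\|\x\|^2-2\int_0^1(\br(2s\x),\x)\,ds$. Hence
\[
\Lambda(\bt)=\Psi(2\x)-\tfrac12\|\x-\br(2\x)\|^2\le\tfrac12\|\x\|^2+2\|\x\|\varphi(\x).\qquad\square
\]

For $\alpha\ge1$ define
\[
\beta(\alpha)=1-\frac{1+\ln\alpha}{\alpha}.
\]
This function increases strictly from $\beta(1)=0$ and tends to $1$.

\begin{thm}[Memorisation threshold]\label{thm:mem}
Let Assumptions \ref{a:P} and \ref{a:H} hold, and let $\eta\in(0,1/2)$.

(a) If $C_\eta\le t\le n/C_\eta$ and $k\le(1-\eta)k_*$, then $\pi_k\ge1-C/(\eta^2t)$.

(b) If $C_\eta\le t\le n/C_\eta$ and $k\ge k_*$, then $\pi_k^{1/k}\le p^{\,\beta(k/k_*)-\eta}$.

(c) If $t\ge C$ and $k\ge2$, then $\pi_k\le e^{Cn}p^{2k/5}$.
\end{thm}

{\it Proof of Theorem \ref{thm:mem}}. (a) Since $\pi_k$ is nonincreasing, we may take $k=\lfloor(1-\eta)k_*\rfloor$. Then $k\le n/2$, and $k$ is as large as we need in terms of $\eta$. Let $A$ and $L$ be as in Lemma \ref{lem:uneven}, and put
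\[
r=\sqrt{n/k},\qquad\zeta=\eta/(24L^2),\qquad\bar\x=\bar\x_k.
\]
Note that $t\le(1-\eta)r^2/2$. Define $\be\in\Real^k$ by
\[
e_i=(\bar\x,\x_i)-r^2=\frac{\|\x_i\|^2-n}{k}+\frac1k\sum_{j\ne i}(\x_j,\x_i).
\]
By F1 and independence, $\E\|\be\|^2\le Cn$. By F3 and Lemmas \ref{lem:local} and \ref{lem:prox},
\[
\E\varphi(\bar\x)\le\E\varphi(\z/\sqrt k)+2\sqrt{2n\omega_k/k}\le Cr\big(k^{-1/2}+\omega_k^{1/2}\big)\le\zeta r/2.
\]
Also $\Var\varphi(\bar\x)\le C/k$ by F1. Markov's and Chebyshev's inequalities now show that, outside an event of probability at most $Ck/(\zeta^2n)\le C/(\eta^2t)$, the conclusions of Lemma \ref{lem:uneven} hold together with
\[
\|\be\|\le\zeta r^2\sqrt k,\qquad\varphi(\bar\x)\le\zeta r.
\]

Fix such a sample. Then $\|\bar\x\|^2=r^2+k^{-1}\sum e_i\le(1+\zeta)r^2$. Lemma \ref{lem:prox} provides $\bt$ with $\|\bt-\bar\x\|\le\zeta r$ and $\Lambda(\bt)\le r^2/2+4\zeta r^2$. For every probability vector $\ba$ with $\|\ba\|\le L/\sqrt k$,
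\begin{align*}
\Lambda^*(A\ba)&\ge r^2+(\be,\ba)+(\bt-\bar\x,A\ba)-\Lambda(\bt)\\
&\ge r^2/2-(L+L^2+4)\zeta r^2\ \ge\ (1-\eta/2)\,r^2/2.
\end{align*}
Lemma \ref{lem:uneven} gives the same bound for all other probability vectors. So the infimum of $\Lambda^*$ over the convex hull of the sample exceeds $t$.

This hull is compact and convex, and $(\bt,\x)-\Lambda(\bt)$ is affine in $\x$ and concave in $\bt$. By the minimax theorem, some $\bt'$, necessarily nonzero, satisfies $(\bt',\x_i)\ge\Lambda(\bt')+t$ for all $i$. The half-space defined by this inequality has $P$-mass at most $e^{-t}$, by Markov's inequality. Hence the sample belongs to $R_k$.

(b) We claim that, for $t>1$,
\begin{equation}\label{eq:depth}
\Lambda^*(\x)\ge t':=t-1-\ln t\qquad\text{whenever }\x\in H\in\mathcal H.
\end{equation}
Comparisons of this type are due to Brazitikos and Chasapis \cite{BC}. We include a short proof. Enlarge $H=\{\x:(\bu,\x)\ge s_0\}$ until $P(H)=e^{-t}$, and let $Y=(\bu,\x)$ with $\x$ drawn from $P$. The tail function of $Y$ is log-concave. So, for some $\lambda>0$, it is at most $e^{-t-\lambda(s-s_0)}$ at every $s$. Thus $\lambda(Y-s_0)+t$ is stochastically dominated by a standard exponential variable, and
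\[
\E\exp\big((1-1/t)\lambda(Y-s_0)\big)\le te^{-(t-1)}.
\]
The choice $\bt=(1-1/t)\lambda\bu$ in the definition of $\Lambda^*$ proves (\ref{eq:depth}).

A half-space containing the sample contains its mean. By (\ref{eq:depth}) and (\ref{eq:tail}), for $t'\geq0$ and $1\le j\le k$,
\begin{equation}\label{eq:pi}
\pi_k\le P^k\big(\Lambda^*(\bar\x_k)\ge t'\big)\le(k/j)^{n/2}\exp\big(-(k-j)t'+2n\omega_j\big).
\end{equation}
Take $j=\lfloor k_*\rfloor$ and put $\alpha=k/k_*$. If $C_\eta$ is large enough, then $t'\ge(1-\eta)t$ and $\ln(k_*/j)+4\omega_j\le\eta$. Hence
\[
\ln\pi_k\le\frac n2\big[\ln\alpha+\eta-(1-\eta)(\alpha-1)\big]=-kt\,[\beta(\alpha)-\eta].
\]

(c) Take $j=\lfloor k/2\rfloor$ in (\ref{eq:pi}), and use $k/j\le3$ and $t'\ge4t/5$. $\square$

\subsection{Learning from few examples}

Combining the criterion with the threshold gives the law (\ref{eq:kstar}).

\begin{thm}[Universal law of few-shot learning]\label{thm:law}
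Let Assumptions \ref{a:P} and \ref{a:H} hold, let $\eta\in(0,1/2)$, and let $\delta\in(0,1)$.

(a) If $C_\eta\le t\le n/C_\eta$ and $p^{1/C_\eta}\le\delta\le1/C_\eta$, then
\begin{equation}\label{eq:law}
(1-\eta)\frac{n}{2\ln(1/p)}\le M(\delta)\le(1+\eta)\frac{n}{2\ln(1/p)}.
\end{equation}
Moreover, $\varepsilon_m(\delta)\ge e^{-m/k_*}-\eta$ for $m\le k_*$, and
\begin{equation}\label{eq:lawiid}
\Big(\frac1e-\eta\Big)\frac{k_*}{m+1}\le\varepsilon_m(\delta)\le(1+\eta)\frac{k_*}{m+1}\qquad\text{for }m\ge k_*.
\end{equation}

(b) If $C_\eta\le t\le n/C_\eta$, $\alpha>1$ and $\delta\ge p^{\,\beta(\alpha)-\eta}$, then $M(\delta)\le\alpha k_*$ and $\varepsilon_m(\delta)\le\alpha k_*/(m+1)$.

(c) For every $t\ge C$, we have $M(p^{1/3})\le\max\{1,Cn/t\}$.
\end{thm}

{\it Proof of Theorem \ref{thm:law}}. For (b), take $k=\lceil\alpha k_*\rceil$. Theorem \ref{thm:mem}(b) gives $\pi_k\le\delta^k$, and Theorem \ref{thm:duality}(a) applies. For (c), Theorem \ref{thm:mem}(c) gives $\pi_k\le p^{k/3}$ at $k=\max\{2,\lceil15Cn/t\rceil\}$, and we conclude in the same way. The upper bounds in (a) follow from (b), applied with $\alpha=1+\eta$ and with $\beta(1+\eta)/2$ in place of $\eta$.

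For the lower bounds, put $\gamma=\eta/5$ and $k=\lfloor(1-\gamma)k_*\rfloor$. If $C_\eta$ is large enough, then $1/k\le\gamma$ and $k-1\ge(1-2\gamma)k_*$, and Theorem \ref{thm:mem}(a) gives $\pi_k\ge1/2\ge(2\delta^\gamma)^k$. Theorem \ref{thm:duality}(b) then yields $M(\delta)\ge(1-3\gamma)k_*$.

For $m\ge k_*$, take $\lambda=k/(m+1)$ in (\ref{eq:lower}) and use $(1-1/(m+1))^m\ge1/e$. For $m\le k_*$, take $\lambda=1$ and use $(1-1/k)^m\ge e^{-m/(k-1)}\ge e^{-m/k_*}-3\gamma$. $\square$

\begin{rem}
By (b), a constant multiple of $k_*$ corrections suffices for forgetting $p^{0.99}$, which is almost the level available when the half-space is known. By (a) and (c), the number of corrections needed for vanishing forgetting stays bounded as $n\to\infty$ exactly when $p$ is exponentially small in $n$. A single correction suffices once $p\le e^{-Cn}$.
\end{rem}

\begin{rem}
The VC dimension of half-spaces gives bounds of order $n$. The Perceptron bound \cite{novikoff} gives the order $n/t$ for Gaussian data, but not in general. For the isotropic cube, a half-space parallel to a facet can have arbitrarily small mass at distance less than $\sqrt3$ from the centre, while the data have norm about $\sqrt n$. The margin bound is then of order $n$ for every $p$.
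\end{rem}

The two sides of (\ref{eq:lawiid}) differ by a factor $e$. For the ball, which is the basic example in \cite{source}, and for the Gaussian distribution, we close this gap.

\begin{thm}[Exact learning curve]\label{thm:curve}
Let $P$ be Gaussian or uniform on a ball, and let Assumption \ref{a:H} hold. Suppose that $n\to\infty$, $t/n\to0$, $\delta\to0$, $\delta t^2/n\to\infty$, and $m/k_*\to\alpha\in(0,\infty)$. Then
\[
\varepsilon_m(\delta)\longrightarrow\begin{cases}e^{-\alpha},&\alpha\le1,\\ 1/(e\alpha),&\alpha\ge1.\end{cases}
\]
\end{thm}

{\it Proof of Theorem \ref{thm:curve}}. The hypotheses imply $t/\sqrt n\to\infty$ and $\delta n\to\infty$. So Theorem \ref{thm:law}(a) applies and gives the lower bound.

For the upper bound, take $P$ isotropic and fix a small $\eta>0$. The one-dimensional marginals of $P$ have densities proportional to $e^{-s^2/2}$ or to $(1-s^2/(n+2))_+^{(n-1)/2}$. In both cases the tail at $s$ is $e^{-(1+o(1))s^2/2}$ when $1\ll s\ll\sqrt n$. Hence, for large $n$, every $H\in\mathcal H$ has squared distance at least $2(1-\eta)t=(1-\eta)n/k_*$ from the origin.

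Let $\mathcal B=\{\x:\|\x\|^2\le(1+\eta)n\}$, and define
\begin{equation}\label{eq:matching}
G(\x,\y)=\frac{k_*(\x,\y)^2}{\eta^4n^2}\,1_{\mathcal B}(\y),\qquad
S=\mathcal B^c\cup\Big\{\x:\sum_{j=1}^mG(\x,\x_j)>\eta\Big\}.
\end{equation}
By F1 and Markov's inequality, every sample satisfies
\[
P(S)\le\frac{C}{\eta^2n}+\frac{2mk_*}{\eta^5n}=O(n/t^2),
\]
which is at most $\delta$ for large $n$. Put $q(\x)=\int e^{-G(\x,\y)}dQ(\y)$. Markov's inequality also bounds the expected miss rate by $e^\eta\int_{\mathcal B}q^m\,dQ$.

To estimate this integral, consider $N=\lceil k_*/\eta\rceil$ independent draws $\y_i$ from $Q$. Let $\mathcal I$ be the set of indices $i$ such that $\y_i\in\mathcal B$ and $\sum_{j<i}G(\y_i,\y_j)\le\eta^{-2}$. This selection resembles the Caro--Wei construction of an independent set in a graph \cite{AS}. Put $s=|\mathcal I|$. All the points lie in one $H\in\mathcal H$, so the distance bound and the Cauchy--Schwarz inequality give
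\[
(1-\eta)\frac n{k_*}s^2\le\Big\|\sum_{i\in\mathcal I}\y_i\Big\|^2\le(1+\eta)ns+2\eta ns\sqrt{s/k_*}.
\]
Therefore $s\le(1+C\eta)k_*$. On the other hand, $i\in\mathcal I$ with probability at least $\int_{\mathcal B}q^{i-1}dQ-e^{-1/\eta^2}$. Summing over $i$, we find that
\[
u=\frac{1_{\mathcal B}}{k_*}\sum_{i=0}^{N-1}q^i\qquad\text{satisfies}\qquad\int u\,dQ\le1+C\eta.
\]

On $\mathcal B$, write $q=e^{-v/k_*}$ with $v\geq0$. Then $u\ge\int_0^{1/\eta}e^{-v\tau}d\tau\ge1/(v+\eta)$. With $a=m/k_*$ this gives
\[
1_{\mathcal B}\,q^m\le e^{a\eta}e^{-a/u},
\]
where $e^{-a/0}=0$. The function $e^{-a/u}$ has an increasing concave majorant $\psi_a(u)$, equal to $u/(ea)$ for $u\le a$ and to $e^{-a/u}$ for $u\ge a$. By Jensen's inequality, the expected miss rate is at most $e^{(1+a)\eta}\psi_a(1+C\eta)$. Let $n\to\infty$ and then $\eta\to0$. The limit $\psi_\alpha(1)$ is the stated value. $\square$

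\subsection{Discussion}

\subsubsection{Prototypes and matching}

The proof of Theorem \ref{thm:duality}(a) remains valid if $R_k$ is replaced by a larger set of measure at most $\delta^k$. By (\ref{eq:pi}), all upper bounds in Theorem \ref{thm:law} are attained with the set $\{\Lambda^*(\bar\x_k)\ge t'\}$. Rule (\ref{eq:rule}) then depends only on the number of stored examples and on their mean. So one prototype, in the sense of \cite{snell}, is enough to attain (\ref{eq:law}) for a class of any shape. The prototype averages the missed examples, and the decision boundary need not be linear.

Rule (\ref{eq:matching}) adds up similarities to individual examples, as matching networks do \cite{vinyals}. Theorem \ref{thm:curve} shows that a rule of this type is asymptotically minimax in its setting.

\subsubsection{Object models and compactness}

Both parts of the compactness hypothesis in \cite{source} can now be made precise. First, let $P$ be log-concave and $t\ge C$, and let $\mathcal H$ consist of unions of $s$ half-spaces of mass at most $p$. For one half-space, Theorem \ref{thm:mem}(c) gives the bound $e^{Cn+t}p^{2k/5}$ for every $k\ge0$. Summing over the assignments of points to half-spaces gives $\pi_k\le s^ke^{s(Cn+t)}p^{2k/5}$. By Theorem \ref{thm:duality}(a),
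\[
M(sp^{1/3})\le Cs\,(1+n/t)\qquad\text{whenever }sp^{1/3}<1.
\]
For the uniform distribution on the unit ball, a convex set at distance $d\in(0,1)$ from the origin lies in a half-space of mass at most $e^{-nd^2/2}$. Thus, when $nd^2\ge C$, an object covered by $s$ such sets is learned from $Cs/d^2$ corrections, with forgetting at most $se^{-nd^2/6}$. No density assumption on the object is needed.

Second, small mass alone is not enough, even for convex objects. Keep the uniform distribution on the unit ball, and let $\mathcal H$ consist of all closed convex sets of mass at most $2^{-n/2}$. By Elekes' observation \cite{elekes}, the convex hull of $k$ points is covered by the $k$ balls with diameters $[0,\x_i]$, so it has mass at most $k2^{-n}$. Hence $\pi_k=1$ for $k\le2^{n/2}$. Theorem \ref{thm:duality}(b) with $\gamma=1/2$ gives $M(1/4)\ge\lfloor2^{n/2}\rfloor/2$.

\subsubsection{Choosing a representation}

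Within our assumptions, the few-shot cost of a representation is set by the ratio $n/\ln(1/p)$. Additional features help if they increase $\ln(1/p)$ in a greater proportion than they increase $n$.

Old data made of several classes can be treated componentwise. Suppose that $P=\sum_i\nu_iP_i$ with log-concave $P_i$. A half-space of $P$-mass at most $p$ has $P_i$-mass at most $p/\nu_i$. Running one $\delta$-learner for each $P_i$ and intersecting their sets gives a $\delta$-learner for $P$. Its number of corrections is at most the sum of theirs.

\section{Conclusion}\label{sec:conclusion}

We have shown that the number of examples needed to add a class to a trained system is determined by the probability that random old data fit into an admissible class. For log-concave data and linearly separable new classes this number is $n/(2\ln(1/p))$, independently of the shape of the old distribution. The formula connects the classical regime, in which the sample size is proportional to the dimension, with the few-shot regime, in which it is bounded.

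Our bounds count examples and assume that $P$ is known. We do not claim that rule (\ref{eq:rule}) can be evaluated efficiently, and we have not estimated the constants $C_\eta$. It also remains open whether the learning curve of Theorem \ref{thm:curve} holds for every log-concave distribution.

\end{document}
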